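# How Many Integer Programs Does Distributionally Robust Regularization Require?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse interpretable models are often trained by integer programming, so the cost of regularizing them is measured in calls to a solver. Distributionally robust optimization (DRO) has been proposed as a cheaper substitute for cross-validation. We determine, to leading constant, every variance-dependent guarantee obtainable from $T$ calls to a black-box solver over a large feasible set. Adaptive, randomized methods that reweight data, transform losses and add constraints do no better than $T$ parallel calls on the Kullback–Leibler dual. With $N$ samples and $e^\kappa$ feasible models, coming within a factor $A>1$ of the guarantee of exact DRO takes about $\log(N/\kappa)/(4\operatorname{arccosh}A)$ calls. Selecting the sparsity as well takes $\Theta(\log N)$ calls if sparsity can be priced in the objective, and $\Theta(\log^2N)$ if it can only be imposed as a budget. With reweighting alone, no number of calls suffices, and we characterize the attainable error through optimal scenario reduction.

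## 1 Introduction

Rulesets, small trees and scorecards are valued because a person can read them. Integer programming can fit such models under explicit sparsity constraints. One fit may take hours, however, so a regularization scheme is judged partly by how many fits it uses. We study training problems of the form

$$\min_{\theta\in\Theta}\; L(\theta)=\mathbb E_{\xi\sim P^\dagger}\,l(\theta,\xi). \tag{1}$$

Here $\theta$ collects the integer and continuous variables, the loss takes values in $[0,1]$, and $P^\dagger$ is known only through independent samples $\xi_1,\dots,\xi_N$. We write $\sigma(\theta)\le 1/2$ for the standard deviation of $l(\theta,\xi)$.

**Example 1.** *Ensembles of Rulesets* (Dash et al., 2023). Let $\xi=(x,y)\in\{0,1\}^\ell\times\{0,1\}$. A rule is a conjunction of literals, and its cost is its length plus one. A ruleset $h$ is a disjunction of rules, and its cost $c(h)$ is the sum of their costs. A model $\theta=(v,w)$ selects rulesets through binary variables $w_k$ and forms $F=\sum_kv_kh_k$, where $0\le v_k\le w_k$ and $\sum_kv_k=1$. Its cost is $c(w)=\sum_kw_kc(h_k)$, and its loss is $\max\{0,(1-2y)(2F(x)-1)\}$. □

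**Example 2.** *Rules that May Abstain.* A model predicts $f(x)\in\{0,\frac12,1\}$ and has loss $|f(x)-y|$. This loss is affine in the prediction, so a convex ensemble has the same loss as the corresponding random mixture. □

Dash, Ghosh, Gonçalves and Squillante (2023) propose to replace cross-validation for (1) by the robust program

$$\min_{\theta\in\Theta}R(\theta),\qquad R(\theta)=\max\Big\{\sum_nP_n\,l(\theta,\xi_n)\;:\;P\text{ a pmf},\ -\frac1N\sum_n\log(NP_n)\le r\Big\}. \tag{2}$$

They prove asymptotic coverage of the optimal value, with a radius that grows with the logarithm of the number of integer configurations. The benefit of (2) for accuracy is a variance-dependent bound. If $|\Theta|=e^\kappa$ and $r\approx\kappa/N$, then up to lower-order terms its solution satisfies

$$L(\hat\theta)\le\min_\theta\Big\{L(\theta)+\sigma(\theta)\sqrt{2\kappa/N}\Big\}. \tag{3}$$

Bounds of this type are due to Maurer and Pontil (2009) and Duchi and Namkoong (2019), and Appendix B gives a version for (2). The usual bound for empirical minimization has $1/2$ in place of $\sigma(\theta)$.

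The difficulty is computational. Dash et al. note that the general recipes for convex DRO (Ghosh et al., 2021) do not carry over to integer programs. For Example 1 they give a heuristic that alternates between reweighting the sample and solving again. This leaves open how many solves are needed to obtain (3), and what those solves should be.

Earlier work addresses the optimization side of this question. Bertsimas and Sim (2003) and Nikolova (2010) reduce special robust problems to a parametric family of nominal ones. Buchheim (2020) rules out exact reductions with polynomially many linear-oracle calls. Ben-Tal et al. (2015) reduce robust to nominal optimization through online learning, and Chen et al. (2017) obtain mixtures of solutions in this way for nonconvex problems. On the statistical side, Wang et al. (2024) replace the variance penalty by a surrogate that an oracle can handle, and Cheng et al. (2026) count the samples needed with integer variables. We know of no earlier lower bound on the number of solves needed for (3).

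To pose the question, we define a **solve**. The user supplies functions $\phi_1,\dots,\phi_N:[0,1]\to\mathbb R$ and $b:\Theta\to\mathbb R\cup\{+\infty\}$, with $b$ finite somewhere. The solver returns a minimizer of

$$\sum_{n=1}^N\phi_n\big(l(\theta,\xi_n)\big)+b(\theta), \tag{4}$$

together with its $N$ sample losses. This covers reweighting, training on a fold, surrogate losses, penalties, budgets and cuts. It retains the additivity over samples on which specialized solvers rely.

A **$T$-solve method** knows $\Theta$ and $N$, and learns about the losses only from the replies. Some such restriction is necessary, since a method that reads the whole loss table needs no solver. The method may be adaptive and randomized. It outputs a probability distribution $\hat F$ on $\Theta$, and $L(\hat F)$ denotes the corresponding average of $L$. Its guarantee must hold for every $l$, every $P^\dagger$ and every way of breaking ties.

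### 1.1 Our Contributions

Theorem 1 in Section 2 characterizes what $T$ solves can achieve. Put $\rho=\kappa/N$. Up to a factor arbitrarily close to one, the term $\sigma\sqrt{2\rho}$ in (3) can be replaced by $\psi(\sigma)$ if and only if there are multipliers $\lambda_1,\dots,\lambda_T$ with

$$\psi(\sigma)\ge\min_{t\le T}\Big\{\frac{\lambda_t\sigma^2}2+\frac\rho{\lambda_t}\Big\}\quad\text{for all }\sigma\text{ in the range considered.}$$

Each such envelope is attained by fixing the multiplier in the dual of (2) at $T$ values. That direction is assembled from known ideas. The converse is our main result, and it shows that this dual is an essentially optimal way to use a solver.

Section 3 adds the selection of sparsity, and Section 4 treats pure reweighting. The number of solves needed to match the robust guarantee within a constant factor, at all sparsity levels at once, is as follows.

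| What a solve may change | Number of solves |
|---|---|
| Shape of the loss, and a price on sparsity | $\Theta(\log N)$ |
| Shape of the loss, and a sparsity budget | $\Theta(\log^2N)$ |
| Sample weights only | no number suffices |

Theorem 3 shows further that the error of reweighting, on any given symmetric family of losses, is governed by how well a distribution can be reduced to $N$ scenarios.

The lower bounds on the number of solves are worst-case statements about black-box methods. They do not exclude algorithms that exploit the structure of a particular program.

**Notation.** We write $a\vee b=\max\{a,b\}$, and $\nu^N$ for the $N$-fold product of a law $\nu$. The letter $C$ denotes absolute constants. Throughout, $N\ge2$, and solves are assumed to attain their minima.

## 2 Distributionally Robust Regularization with $T$ Solves

In this section $|\Theta|=M$, $\kappa=\log M$ and $\rho=\kappa/N$. Fix a level $\alpha$ and a floor $s\in(0,\frac12]$. Let $\psi$ be positive and nondecreasing on $[s,\frac12]$. A method has **profile** $\psi$ if, on every instance, with probability at least $1-\alpha$,

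$$L(\hat F)\le\min_\theta\big\{L(\theta)+\psi(\sigma(\theta)\vee s)\big\}.$$

**Assumption 1.** For a constant $K$ specified below, $\kappa\ge K\log(N/\alpha)$, $\ s\ge K\sqrt\rho$, and $\alpha<1/(2T+2)$.

The first condition says that the feasible set is much larger than the sample. The floor accounts for the usual remainder of order $\rho$ in (3). The last condition prevents a method from ignoring a randomly chosen range of variances.

We first analyze a single dual solve. For the converse, we plant one good model among many decoys whose sample losses look good by chance. A solve that would reveal either of two possible plants would also reveal a mixture of them. If some decoys already resemble that mixture, the solver returns a decoy instead. Each solve can therefore search only one interval of variances.

For $\lambda\in(0,\frac12]$ and $r\ge0$, define

$$B_\lambda(\theta,r)=\frac1\lambda\Big[1-e^{-r}\prod_n\big(1-\lambda l(\theta,\xi_n)\big)^{1/N}\Big].$$

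This is the dual objective of (2) at a fixed multiplier (cf. Honda and Takemura, 2010; Van Parys et al., 2021). Minimizing it over $\theta$ is one solve, with $\phi_n(z)=-\log(1-\lambda z)$. The next lemma is an exponential-moment bound in the style of Catoni (2007).

**Lemma 1.** *Fix $\theta$, $\lambda$, $r$ and $\delta\in(0,1]$.*

*(i) $\mathbb P\big(L(\theta)>B_\lambda(\theta,r)\big)\le e^{-Nr}$.*

*(ii) With probability at least $1-\alpha/2$,*

$$B_\lambda(\theta,r)\le L(\theta)+\frac{1+\delta}{(1-\lambda)^5}\,\frac{\lambda\sigma(\theta)^2}2+\frac1\lambda\Big(r+\frac{\log(2/\alpha)}{\delta N}\Big).$$

**Proof of Lemma 1.** Write $L=L(\theta)$, $\sigma=\sigma(\theta)$ and $1-U_n=(1-\lambda l(\theta,\xi_n))/(1-\lambda L)$. Then $\mathbb EU_n=0$, $\ 1-U_n\ge1-\lambda$, and $\mathbb EU_n^2\le\lambda^2\sigma^2/(1-\lambda)^2$. The event in (i) is $\{\prod_n(1-U_n)>e^{Nr}\}$, so (i) is Markov's inequality.

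By Taylor's theorem,

$$\mathbb E(1-U_n)^{-\delta}\le1+\frac{\delta(1+\delta)\lambda^2\sigma^2}{2(1-\lambda)^5}.$$

Let $G=-\frac1N\sum_n\log(1-U_n)$. Markov's inequality gives, with probability at least $1-\alpha/2$,

$$G\le\frac{(1+\delta)\lambda^2\sigma^2}{2(1-\lambda)^5}+\frac{\log(2/\alpha)}{\delta N}.$$

Part (ii) follows from the identity $B_\lambda=L+\lambda^{-1}(1-\lambda L)(1-e^{-r-G})$. □

The following lemma is where the additivity of (4) is used.

**Lemma 2.** *Let $\nu,\nu'$ be laws on a finite subset of $[0,1]$, and let $H=\{z:\sum_n\phi_n(z_n)<m\}$. For every $p\in[0,1]$,*

$$\big(p\nu+(1-p)\nu'\big)^N(H)\ge\frac{\nu^N(H)\,\nu'^N(H)}{12N}.$$

**Proof of Lemma 2.** By symmetry, assume $p\le\frac12$. Draw $z\sim\nu^N$ and $z'\sim\nu'^N$ independently. Form $z''$ by taking each coordinate from $z$ with probability $p$, and otherwise from $z'$. It suffices to show that $z''\in H$ with probability at least $1/(12N)$ for any fixed $z,z'\in H$.

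If $p\le1/(2N)$, then $z''=z'$ with probability at least $\frac12$. Otherwise, note that $\sum_n\phi_n(z''_n)$ has mean less than $m$. Let $S$ be this sum minus its mean; we may assume $S\not\equiv0$. It is a sum of independent centered two-point variables, each with kurtosis at most $1/p\le2N$. Hence $\mathbb ES^4\le3N(\mathbb ES^2)^2$. The Hölder and Cauchy–Schwarz inequalities give

$$\frac{(\mathbb ES^2)^{3/2}}{(\mathbb ES^4)^{1/2}}\le\mathbb E|S|\le2\sqrt{\mathbb ES^2\;\mathbb P(S<0)}. \tag{5}$$

Thus $\mathbb P(S<0)\ge1/(12N)$. □

Our hard instances use only the three loss values of Example 2. For $|a|\le2u\le\frac12$, let $\pi(u,a)$ give probabilities $2u-a$, $\,1-4u$, $\,2u+a$ to the values $0,\frac12,1$. This law has mean $\frac12+a$ and variance at most $u$, and it is affine in $(u,a)$.

**The null experiment.** Fix $D$ laws of this form, called *decoy laws*. Assign one to each $\theta\in\Theta$, uniformly and independently. Given the assignment, let $\xi=(\xi^\theta)_{\theta\in\Theta}$ have independent coordinates with the assigned laws, and put $l(\theta,\xi)=\xi^\theta$. The rows $Z_\theta=(l(\theta,\xi_n))_{n\le N}$ are then independent. Their common law $\bar\mu$ is the average of the $N$-fold products of the decoy laws.

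Run a $T$-solve method, breaking ties by a fixed order. For a solve in this run with optimal value $\mathrm{opt}$, and for $\Theta'\subseteq\Theta$, define

$$H_\theta=\Big\{z:\sum_n\phi_n(z_n)+b(\theta)<\mathrm{opt}\Big\},\qquad X(\nu,\Theta')=\frac1{|\Theta'|}\sum_{\theta\in\Theta'}\nu^N(H_\theta).$$

**Planting.** Fix $\eta\in(0,\frac12]$, and write $M'=|\Theta'|$ and $\rho'=(\log M')/N$. To *plant* $\nu$ in $\Theta'$, choose $\theta^*\in\Theta'$ uniformly, replace its law by $\nu$, and move it to the end of the tie-breaking order. The method *finds* the plant if its output gives $\theta^*$ mass greater than $\eta$.

We call $\nu$ *masked in $\Theta'$* if $\nu=\pi(u,a-\Delta)$ for some decoy law $\pi(u,a)$, with

$$|a|,\,|\Delta|\le\eta u/4,\qquad|\Delta|\le(1-\eta)\sqrt{2\rho'u}. \tag{6}$$

**Proposition 1.** *Suppose $M\ge3$ and $3DT\log M\le M'^{\eta/4}$.*

*(i) A plant $\nu$ in $\Theta'$ is found with probability at most $\sum_{\rm solves}\mathbb EX(\nu,\Theta')+(T+1/\eta)/M'$.*

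*(ii) If $\nu$ is masked in $\Theta'$, then $\mathbb EX(\nu,\Theta')\le M'^{-\eta^2/6}$ for each solve.*

*(iii) Let $\nu_0,\dots,\nu_J$ be laws, and let $\nu_{ij}$ be any mixture of $\nu_i$ and $\nu_j$. Then each solve satisfies*

$$\sum_iX(\nu_i,\Theta')\le1+12N\sum_{i<j}X(\nu_{ij},\Theta').$$

Part (ii) uses the sample compression argument of Littlestone and Warmuth (1986). Its entropy threshold parallels that of Dyer, Füredi and McDiarmid (1992) for random polytopes.

**Proof of Proposition 1.** *(i)* Couple the planted and null runs by using the same internal randomness and the same rows, except that $Z_{\theta^*}$ is replaced by an independent $Z^*\sim\nu^N$. The replies agree unless some null solve returns $\theta^*$ or has $Z^*\in H_{\theta^*}$. The null run is independent of $(\theta^*,Z^*)$. These events therefore have total probability at most $T/M'+\sum_{\rm solves}\mathbb EX(\nu,\Theta')$. The null output gives mass greater than $\eta$ to at most $1/\eta$ models, which accounts for the remaining term.

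*(ii)* Condition on the internal randomness and consider solve $t$. Fix a list $(\theta_1,\dots,\theta_t)$, and simulate the method as if these were the replies. The resulting sets $H_\theta$ depend only on the listed rows. If the list is the true one, then $Z_\theta\notin H_\theta$ for every $\theta$. Given the listed rows, this has probability at most

$$\exp\Big(-\sum_{\theta\text{ unlisted}}\bar\mu(H_\theta)\Big).$$

A union bound over lists shows that, in the true run,

$$\mathbb P\Big(\sum_\theta\bar\mu(H_\theta)>T+x\Big)\le M^Te^{-x}.$$

Integrating gives $\mathbb E\sum_\theta\bar\mu(H_\theta)\le3T\log M$. Every decoy law $\mu$ has $\mu^N\le D\bar\mu$, so

$$\mathbb EX(\mu,\Theta')\le M'^{\,\eta/4-1}.$$

Now let $\mu=\pi(u,a)$ be the decoy law in (6), and put $W=d\nu/d\mu$ and $\zeta=\eta/4$. Then $|W-1|\le\zeta$, and

$$\mathbb E_\mu(W-1)^2=\frac{4u\Delta^2}{4u^2-a^2}\le\frac{2(1-\eta)^2\rho'}{1-\zeta}.$$

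Taylor's theorem yields

$$\mathbb E_\mu W^{1+\eta}\le1+\frac{\eta(1+\eta)(1-\eta)^2}{(1-\zeta)^2}\,\rho'\le\exp\big(\eta(1-\eta/2)\rho'\big).$$

By the Hölder and Jensen inequalities,

$$\mathbb EX(\nu,\Theta')\le\Big(M'^{\,1-\eta/2}\;\mathbb EX(\mu,\Theta')\Big)^{\eta/(1+\eta)}\le M'^{-\eta^2/6}.$$

*(iii)* Numbers $x_i\in[0,1]$ satisfy $\sum_ix_i\le1+\sum_{i<j}x_ix_j$, by Bonferroni's inequality for independent events. Apply this to $x_i=\nu_i^N(H_\theta)$, use Lemma 2, and average over $\theta$. □

To state the main result, write $\lambda=\sqrt{2\rho}/\tau$ and define

$$e_\tau(\sigma)=\frac{\lambda\sigma^2}2+\frac\rho\lambda=\sqrt{2\rho}\;\frac{\sigma^2+\tau^2}{2\tau}=\sigma\sqrt{2\rho}\,\cosh\Big(\log\frac\sigma\tau\Big). \tag{7}$$

This parabola touches the line $\sigma\sqrt{2\rho}$ at $\sigma=\tau$.

**Theorem 1.** *For every $\eta\in(0,\frac12]$ there is a $K$ such that the following hold under Assumption 1.*

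*(a) For any $\tau_1,\dots,\tau_T\in[s,\frac12]$, a deterministic method with $T$ parallel dual solves has profile $(1+\eta)\min_te_{\tau_t}$.*

*(b) If any $T$-solve method has profile $\psi$, then there are $\tau_1,\dots,\tau_T\in[s,\frac12]$ such that $\psi\ge(1-\eta)\min_te_{\tau_t}$ on $[s,\frac12]$.*

**Proof of Theorem 1.** *(a)* Put $\lambda_t=\sqrt{2\rho}/\tau_t\le\sqrt2/K$ and $r=(\kappa+\log(2T/\alpha))/N$. Solve $t$ minimizes $B_{\lambda_t}(\cdot,r)$. Output the reply $\hat\theta$ with the smallest value $\hat B$. By Lemma 1(i) and a union bound over the $MT$ pairs $(\theta,t)$, we have $L(\hat\theta)\le\hat B$ with probability at least $1-\alpha/2$.

Let $(\theta,t)$ minimize $L(\theta)+(1+\eta)e_{\tau_t}(\sigma(\theta)\vee s)$. This pair does not depend on the sample. Apply Lemma 1(ii) to it with $\delta=\eta/2$. Both $\log(2T/\alpha)$ and $\log(2/\alpha)$ are at most $2\kappa/K$. So for large $K$, with probability at least $1-\alpha/2$,

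$$\hat B\le B_{\lambda_t}(\theta,r)\le L(\theta)+(1+\eta)e_{\tau_t}(\sigma(\theta)\vee s).$$

*(b)* It suffices to prove the claim with $(1-\eta)^3$ in place of $1-\eta$, and then replace $\eta$ by $\eta/3$. Put $g=\psi/(1-\eta)^3$ and

$$I(\sigma)=\big\{\tau\in[s,\tfrac12]:e_\tau(\sigma)\le g(\sigma)\big\}.$$

By (7), $I(\sigma)$ is either empty or a compact interval containing $\sigma$. We must show that some $T$ points meet all these sets. Suppose not. We claim that there are numbers

$$\tfrac12\ge\sigma_0\ge\tau_0\ge\sigma_1\ge\dots\ge\tau_{T-1}\ge\sigma_T\ge s,\qquad g(\sigma_j)\le e_{\tau_i}(\sigma_j)\ \text{ for all }i,j. \tag{8}$$

If some $I(\sigma)$ is empty, take all the numbers equal to that $\sigma$. Otherwise, by compactness, some finite subfamily cannot be met by $T$ points. Greedy selection by right endpoints then gives $T+1$ disjoint intervals $I(\sigma_j)$. Choosing the $\tau_i$ in the gaps between them gives (8).

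Set $d_j=(1-\eta)g(\sigma_j)$. Use the $T$ decoy laws $\pi(\tau_i^2,d_T)$ and the $T+1$ possible plants

$$\nu_j=\pi(\sigma_j^2,\;d_T-d_j).$$

For large $K$ we have $\sqrt{2\rho}\le\eta s/4$. Hence (7) and (8) give

$$d_T\le\sqrt{2\rho}\,\tau_{T-1}\le\frac\eta4\tau_{T-1}^2,\qquad d_j\le\sqrt{2\rho}\,\frac{\sigma_j^2}{\tau_j}\le\frac\eta4\sigma_j^2\quad(j<T),$$

so all these laws are well defined.

For $i<j$, choose $p\in[0,1]$ with $p\sigma_i^2+(1-p)\sigma_j^2=\tau_i^2$. Then

$$\nu_{ij}:=p\nu_i+(1-p)\nu_j=\pi(\tau_i^2,\,d_T-\Delta),\qquad\Delta=pd_i+(1-p)d_j.$$

Since $e_\tau(\sigma)$ is affine in $\sigma^2$, (8) implies

$$\Delta\le(1-\eta)\,e_{\tau_i}(\tau_i)=(1-\eta)\,\tau_i\sqrt{2\rho}\le\frac\eta4\tau_i^2. \tag{9}$$

Thus every $\nu_{ij}$ is masked in $\Theta$.

Plant $\nu_j$ in $\Theta$, with $j$ uniform on $\{0,\dots,T\}$. Assumption 1 gives $N,T\le M^{1/K}$ and $\log M\le N$, so Proposition 1 applies for large $K$. The plant is found with probability at most

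$$\frac T{T+1}\Big(1+12NT^2M^{-\eta^2/6}\Big)+\frac{T+1/\eta}M\le1-\frac1{2T+2}<1-\alpha,$$

again for large $K$. Every model other than $\theta^*$ has expected loss $L(\theta^*)+d_j$. So when the plant is not found,

$$L(\hat F)-L(\theta^*)\ge(1-\eta)d_j>\psi(\sigma_j)\ge\psi(\sigma(\theta^*)\vee s).$$

By averaging, the profile fails with probability greater than $\alpha$ on some fixed instance. This is a contradiction. □

**Corollary 1.** *Let $A_T$ be the infimum of those $A$ for which some $T$-solve method has profile $A\sigma\sqrt{2\rho}$. Under the conditions of Theorem 1,*

$$1-\eta\;\le\;\frac{A_T}{\cosh\big(\frac1{2T}\log\frac1{2s}\big)}\;\le\;1+\eta.$$

**Proof of Corollary 1.** By (7) and Theorem 1, we must place $T$ points in $[\log s,\log\frac12]$ to minimize the largest distance from a point of this interval to the nearest of them. The optimal distance is $\frac1{2T}\log\frac1{2s}$. □

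Take $s=K\sqrt\rho$. A fixed number $T$ of solves then loses a factor of order $(N/\kappa)^{1/(4T)}$ against (3). Letting $N/\kappa\to\infty$ and then $\eta\to0$, a fixed factor $A>1$ takes $(1+o(1))\log(N/\kappa)/(4\operatorname{arccosh}A)$ solves.

## 3 Selecting the Sparsity

We now give each model its own complexity $\kappa(\theta)$, known to the method, and we allow continuous variables.

**Assumption 2.** There is a countable $\Theta_0\subseteq\Theta$ with $\sum_{\theta\in\Theta_0}e^{-\kappa(\theta)}\le1$. Every $\theta\in\Theta$ has a $\theta'\in\Theta_0$ with $\kappa(\theta')\le\kappa(\theta)$ and $\sup_\xi|l(\theta,\xi)-l(\theta',\xi)|\le1/N$.

**Lemma 3.** *Example 1 satisfies Assumption 2 with $\kappa(v,w)=c(w)\log(12(\ell+1)N)$.*

**Proof of Lemma 3.** Write each rule as its literals followed by one of two terminators, according to whether it ends a ruleset. This shows that there are at most $(2\ell+2)^c$ selections $w$ of cost $c$. Each selects at most $c$ rulesets, so its simplex of weights has a $1/N$-net in the $1$-norm of size at most $(3N)^c$. The loss is $1$-Lipschitz in this norm. The required sum is therefore at most $\sum_{c\ge1}2^{-c}=1$. □

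Put $\rho(\theta)=(\kappa(\theta)+\log(2N/\alpha))/N$. The goal is to obtain, with probability at least $1-\alpha$,

$$L(\hat F)\le\inf_\theta\Big\{L(\theta)+A\big(\sigma(\theta)\sqrt{\rho(\theta)}+\rho(\theta)\big)\Big\}. \tag{10}$$

This is (3) at every sparsity level simultaneously. Call a solve *priced* if $b=\kappa$. Call it *budgeted* if $b$ only imposes a constraint $\kappa(\theta)\le\mathfrak C$.

**Dual Grid Algorithm.**

1. For each $\lambda=2^{-t}$, $\ t=1,\dots,\lceil\log_2N\rceil$, compute
$$\theta_\lambda\in\arg\min_\theta\Big\{-\sum_n\log\big(1-\lambda l(\theta,\xi_n)\big)+\kappa(\theta)\Big\}.$$
2. Return the $\theta_\lambda$ with the smallest $B_\lambda(\theta_\lambda,\rho(\theta_\lambda))$.

In Example 1, the objective in Step 1 is convex in $v$ and linear in $w$. Each solve is thus a mixed-integer convex program, and no data are held out.

**Theorem 2.** *Suppose Assumption 2 holds.*

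*(a) The Dual Grid Algorithm satisfies (10) with an absolute constant $A$, using $\lceil\log_2N\rceil$ priced solves.*

*(b) The same guarantee can be obtained from $O(\log^2N)$ budgeted solves.*

*(c) Fix $A$ and $\alpha=\frac14$. A method that satisfies (10) on all instances needs $\Omega(\log N)$ solves of the general form (4). If all its solves are budgeted, it needs $\Omega(\log^2N)$. The implied constants depend only on $A$.*

**Proof of Theorem 2.** *(a)* Apply Lemma 1(i) with a union bound over $\Theta_0$ and the grid. Changing every loss by at most $1/N$ changes $B_\lambda$ by at most $2/N$, and $B_\lambda$ increases with $r$. So with probability at least $1-\alpha/2$,

$$L(\theta)\le B_\lambda(\theta,\rho(\theta))+3/N\quad\text{for all }\theta\in\Theta\text{ and all grid points }\lambda.$$

The algorithm minimizes the right side jointly over $\theta$ and $\lambda$.

Fix $\theta$ within $1/N$ of the infimum in (10). Choose a grid point within a factor of two of $\min\{\frac12,\sqrt{\rho(\theta)}/\sigma(\theta)\}$. By Lemma 1(ii) with $\delta=1$, with probability at least $1-\alpha/2$,

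$$B_\lambda(\theta,\rho(\theta))\le L(\theta)+32\lambda\sigma(\theta)^2+2\rho(\theta)/\lambda.$$

Since $\rho(\theta)\ge1/N$, this proves (10).

*(b)* Replace each priced solve by solves with the budgets $1,2,4,\dots,2^{\lceil\log_2N\rceil}$, omitting infeasible ones, and select among all replies as in Step 2. A comparator with $\kappa(\theta)>N$ makes (10) trivial. Any other comparator is feasible for a budget of at most $2\kappa(\theta)+1$. The argument for (a) then applies with $3\rho(\theta)$ in place of the comparator's radius.

*(c)* Take $\eta=\frac12$, an integer $q>16A\vee1$, and $J=\lfloor\frac1{16}\log_qN\rfloor$. We may assume $T\le J^2$. Let $\Theta$ be the disjoint union of levels $\Theta_1,\dots,\Theta_J$, with

$$\log_2|\Theta_k|=q^{2k}\lfloor N^{3/8}\rfloor,\qquad\kappa(\theta)=\log(J|\Theta_k|)\ \text{ on }\Theta_k,\qquad\rho_k=\frac{\log|\Theta_k|}N.$$

For $0\le j\le J$, put

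$$\sigma_j=\tfrac12q^{-2j},\qquad\tau_j=\sigma_j/q,\qquad d_{k,j}=\tfrac q4\,\sigma_j\sqrt{2\rho_k}.$$

Use the decoy laws $\pi(\sigma_j^2,0)$ and $\pi(\tau_j^2,0)$. The possible plants are $\nu_{k,j}=\pi(\sigma_j^2,-d_{k,j})$, placed in $\Theta_k$. We have $\sqrt{\rho_k}\le N^{-1/4}$ and $\sigma_j\ge\frac12N^{-1/8}$. So for large $N$ these laws are well defined, and the first condition in (6) holds in both uses below.

For large $N$, the remainder that (10) allows at the plant is at most $2A\sigma_j\sqrt{2\rho_k}$. Missing the plant costs at least $d_{k,j}/2$, which is larger. The method must therefore find each plant with probability at least $\frac34$.

Two kinds of law are masked.

- With $\rho=\rho_k$, (7) gives $d_{k,j}\le\frac12e_{\tau_i}(\sigma_j)$ for all $i,j$. As in (9), any two plants at level $k$ have a mixture that is masked in $\Theta_k$.
- For $k<J$ we have $d_{k,j}=\frac14\sigma_j\sqrt{2\rho_{k+1}}$. Hence $\nu_{k,j}$ is itself masked in $\Theta_{k+1}$.

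For general solves, plant only in $\Theta_1$, with $j$ uniform. Proposition 1 bounds the probability of finding the plant by $(1+o(1))T/(J+1)+o(1)$. Hence $T=\Omega(J)$.

A budgeted solve admits the levels up to some $k^*$. The set $H_\theta$ is the same throughout these levels and is empty above them. Thus $X(\nu,\Theta_k)=X(\nu,\Theta_{k+1})$ for $k<k^*$, and $X(\nu,\Theta_k)=0$ for $k>k^*$. Apply Proposition 1(iii) at level $k^*$. Whatever the value of $k^*$, the sum $\sum_{k,j}X(\nu_{k,j},\Theta_k)$ is then at most $1$ plus $12N$ times the sum of $X$ over all the masked laws listed above. There are $O(J^3)$ of these, so by Proposition 1(ii) the expected sum is at most $1+o(1)$.

With $(k,j)$ uniform, the plant is found with probability at most $(1+o(1))T/(J(J+1))+o(1)$. Hence $T=\Omega(J^2)$. □

## 4 Reweighting Algorithms

A **reweighting method** uses only solves with $\phi_n(z)=P_nz$ for a pmf $P$, and $b=0$. It may use any number of them, and it outputs a mixture of the replies. This is the generic form of the reweighting strategies of Chen et al. (2017) and Dash et al. (2023). For $\{0,1\}$-valued losses, one unweighted solve already minimizes (2) (cf. Hu et al., 2018). We determine what such methods achieve for general losses.

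Fix a finite set $\mathcal G=-\mathcal G$ of functions with values in $[-1,1]$. An *instance over $\mathcal G$* has a model with loss $g(\xi)+c_g$ for each $g\in\mathcal G$, where the fixed charges $c_g$ are arbitrary. It also has a *riskless* model with constant loss $c_0$. Comparing with this model isolates the remainder in (10), since its variance is zero.

Define the scenario reduction error

$$Q(n)=\sup_P\;\min_{P'}\;\max_{g\in\mathcal G}\;\big|\mathbb E_Pg-\mathbb E_{P'}g\big|.$$

Here $P$ ranges over finitely supported distributions, and $P'$ over distributions on at most $n$ points of the support of $P$. Put

$$\bar Q(N)=\sum_{j=0}^{\lceil\log_2N\rceil}\frac{(j+1)^2}{2^j}\,Q\big(\lceil N2^{-j}\rceil\big)+\frac{\log^2N+\log(1/\alpha)}N.$$

**Proposition 2.** *For every $P^\dagger$, with probability at least $1-\alpha$, all $f\in\operatorname{conv}\mathcal G$ satisfy*

$$\mathbb E_{P^\dagger}f\le\max_nf(\xi_n)+C\bar Q(N).$$

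By linear programming duality, this says that a random sample can be reweighted to have scenario reduction error at most $C\bar Q(N)$. The proof is given in Appendix A.

**Theorem 3.** *(a) For every $\varepsilon\in(0,Q(N))$, there is an instance over $\mathcal G$ on which every reweighting method has $L(\hat F)=c_0+\varepsilon$ with probability one.*

*(b) There is a reweighting method with $\lceil2N^2\log N\rceil$ solves that, on every instance over $\mathcal G$, has $L(\hat F)\le c_0+C\bar Q(N)$ with probability at least $1-\alpha$.*

**Proof of Theorem 3.** *(a)* Choose a finitely supported $P^\dagger$ whose best reduction to $N$ points has error greater than $\varepsilon$. Set $c_0=0$ and $c_g=\varepsilon-\mathbb E_{P^\dagger}g$. Every reweighted sample $P'$ is such a reduction. Since $\mathcal G=-\mathcal G$, some $g$ satisfies $\mathbb E_{P'}g+c_g<0$. The riskless model is therefore never returned, and every other model has expected loss $\varepsilon$.

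*(b)* We use multiplicative weights (Freund and Schapire, 1999). In solve $t$, take

$$P^t_n\propto\exp\Big(\frac1N\sum_{t'<t}l(\theta_{t'},\xi_n)\Big),$$

and output the uniform mixture of the $T$ replies $\theta_t$. Each reply has weighted loss at most $c_0$, and its losses lie in an interval of length two. By Hoeffding's lemma, each solve increases the logarithm of the sum of the unnormalized weights by at most $c_0/N+1/(2N^2)$. Hence

$$\max_n\frac1T\sum_tl(\theta_t,\xi_n)\le c_0+\frac{N\log N}T+\frac1{2N}\le c_0+\frac1N.$$

The loss of the mixture is a constant plus a member of $\operatorname{conv}\mathcal G$, so Proposition 2 applies. □

For fixed $\alpha$, the two bounds agree up to a constant whenever $Q(n)\asymp n^{-a}$ for $n\le N$, with $a<1$. As an illustration, for signed indicators of a class of VC dimension $d\ge2$, the discrepancy bound of Matoušek (1995) gives $Q(n)=O_d(n^{-1/2-1/(2d)})$. Reweighting then improves on the rate $N^{-1/2}$. For a general large feasible set it gives no improvement.

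**Corollary 2.** *Let $N$ be large, $N^3\le M\le2^N$ and $\kappa=\log M$. There is an instance with at most $M$ models and losses in $[0,1]$, whose best model has zero variance, on which every reweighting method has excess loss at least $C^{-1}\sqrt{\kappa/N}$ with probability one.*

This is the rate of one unweighted solve. For fixed $\alpha$, the Dual Grid Algorithm has excess loss $O(\kappa/N)$ on the same instance.

**Proof of Corollary 2.** Take $k=\lfloor\frac14\log_2M\rfloor$ blocks of $m=\lceil2N/k\rceil$ points each. There is a multiset of $O(m^2)$ vectors $\omega\in\{\pm1\}^m$ whose coordinates are unbiased and $4$-wise independent under the uniform distribution (Alon, Babai and Itai, 1986). Let $\mathcal G$ consist of the functions obtained by choosing one $\omega$ and placing $\omega$ or $-\omega$ on each block. Then $|\mathcal G|\le C2^km^2<M$.

Let $P$ be uniform on the $km\ge2N$ points, and let $P'$ be supported on at most $N$ of them. The vector $a=P-P'$, with blocks $a_1,\dots,a_k$, has $\|a\|_1\ge1$. By the first inequality in (5),

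$$\max_{g\in\mathcal G}\langle a,g\rangle\ge\sum_i\mathbb E_\omega|\langle a_i,\omega\rangle|\ge\sum_i\frac{\|a_i\|_2}{\sqrt3}\ge\frac1{\sqrt{3m}}.$$

Apply Theorem 3(a) with $\varepsilon=1/(2\sqrt m)$, and rescale the losses by $z\mapsto(z+3)/6$. □

## Appendix A. Theoretical Analysis: Reweighting a Random Sample

The proof uses the disambiguation argument of Alon, Hanneke, Holzman and Moran (2021), which we reproduce. A related link between margins and discrepancy appears in Alon, Gonen, Hazan and Moran (2021).

**Proof of Proposition 2.** Fix $m\le N$. For $f\in\operatorname{conv}\mathcal G$ and $r\in\mathbb R$, define a partial function that equals $0$ where $f\le r$, equals $1$ where $f>r+2Q(m)$, and is undefined elsewhere.

*These partial functions shatter no set of $2m$ points.* Suppose they did. Let $P$ be uniform on that set, let $P'$ be its best reduction to $m$ points, and put $a=P-P'$. The entries of $a$ sum to zero, and its positive entries sum to at least $\frac12$. Choose $(f,r)$ with label $1$ where $a>0$ and label $0$ elsewhere. Then $\langle a,f\rangle=\langle a,f-r\rangle>Q(m)$, a contradiction.

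*They can be extended using few total functions.* Fix $2N$ sample positions. Call the number of sets of positions shattered by a subclass its *strength*. The whole class has strength at most $(eN/m)^{2m}$. At any position, the strengths of the two subclasses with labels $0$ and $1$ sum to at most the strength of the parent class. Indeed, a set shattered by both is also shattered by the parent after that position is added.

Given a partial function, scan the positions in order while maintaining a subclass that contains it. At each position, predict the label whose subclass is stronger, breaking ties by a fixed rule. If the function is defined there and disagrees, correct the prediction and pass to the subclass with the correct label. Each correction at least halves the strength, so there are at most $2m\log_2(eN/m)$ corrections. Their positions determine the resulting total function. Hence at most $\exp(3m\log^2(eN/m))$ total functions are needed.

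*Symmetrization.* Suppose a partial function is $0$ on the whole sample but equals $1$ with probability greater than $\epsilon\ge8/N$. With probability at least $\frac12$, it equals $1$ on at least $\epsilon N/2$ points of a second sample. Now swap the two samples coordinatewise at random. A fixed total function with that many ones has them all in the second sample with probability at most $2^{-\epsilon N/2}$. A union bound shows that, with probability at least $1-\alpha'$, every $f$ satisfies

$$P^\dagger\Big(f>\max_nf(\xi_n)+2Q(m)\Big)\le C\,\frac{m\log^2(eN/m)+\log(1/\alpha')}N.$$

*Summing over scales.* Let $J=\lceil\log_2N\rceil$. Apply the last bound with $m_j=\lceil N2^{-j}\rceil$ and $\alpha'=\alpha2^{j-J-1}$ for $0\le j\le J$. Its right side is at most

$$\epsilon_j=C\big((j+1)^22^{-j}+\log(1/\alpha)/N\big).$$

The numbers $\gamma_j=2Q(m_j)$ are nondecreasing and at most $4$. Integrating the tail of $f$ gives

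$$\mathbb E_{P^\dagger}f-\max_nf(\xi_n)\le\gamma_0+\sum_{j<J}(\gamma_{j+1}-\gamma_j)\epsilon_j+2\epsilon_J\le C\bar Q(N).\qquad\square$$

## Appendix B. The Guarantee of the Exact Robust Program

This appendix confirms that the benchmark in Corollary 1 is attained by (2). We use the following result of Ming et al. (2026, Theorem 3.3). If $E_1,\dots,E_N$ are independent and nonnegative with means at most one, then

$$\mathbb P\Big(\sup_{u\in[0,1]}\prod_n(1-u+uE_n)\ge x\Big)\le\frac1x\qquad\text{for all }x>0.$$

**Proposition 3.** *Under Assumption 1 with $K=K(\eta)$ large, the solution of (2) with $r=(\kappa+\log(2/\alpha))/N$ has profile $(1+\eta)\sigma\sqrt{2\rho}$.*

**Proof of Proposition 3.** We first show that $L(\theta)\le R(\theta)+r$ for all $\theta$, with probability at least $1-\alpha/2$. The case $L(\theta)=1$ is trivial. Otherwise put $E_n=(1-l(\theta,\xi_n))/(1-L(\theta))$. With the stated probability, the supremum above is at most $e^{Nr}$ for every $\theta$.

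At the maximizing $u$, set $P_n=1/(N(1-u+uE_n))$. The first-order conditions give $m:=\sum_nP_n\le1$ and $\sum_nP_nE_n\le1$. Also $\prod_nNP_n\ge e^{-Nr}$, so $m\ge e^{-r}$ and $P/m$ is feasible in (2). Thus $1-R(\theta)\le e^r(1-L(\theta))$, which gives the claim.

The arithmetic–geometric mean inequality gives $R(\theta)\le B_\lambda(\theta,r)$. Apply Lemma 1(ii) to the best comparator, with $\lambda=\sqrt{2\rho}/(\sigma(\theta)\vee s)$ and $\delta=\eta/2$. The additional term $r\le2\rho\le2s\sqrt\rho/K$ is absorbed for large $K$. □
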